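# How Much Smoothness Is Enough: Near-Minimax Small-Loss Regret for Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth nonnegative losses, the horizon $T$ in the classical regret bounds can be replaced by the loss $L_*$ of the best comparator. We determine how much smoothness this substitution needs, and what replaces it otherwise. We consider nonnegative convex losses with bounded subgradients on a bounded domain in Euclidean $\mathbb R^d$, and describe curvature and smoothness by two arbitrary monotone profiles. One algorithm, which knows neither profile and sees one value and one subgradient per round, has regret $O((1+\Psi)\log(2+d+L_*))$ for an explicit rate $\Psi$. On the ball, for normalized profiles, we prove a lower bound of order $\min\{L_*,\Psi\}$ once this quantity exceeds a constant.

A sharp threshold follows. For uniformly convex losses of degree $q$ with $\nu$-Hölder gradients, the substitution is valid, up to the logarithmic factor, if and only if $\nu\ge (q-2)/(q+2)$. Below the threshold, no bound in terms of $L_*$ alone exists, and we obtain the exact exponents of $L_*$ and $d$ for $L_*\ge\sqrt d$. The algorithm integrates log-concave densities and is not intended to be practical.

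## Introduction

In Online Convex Optimization (OCO), a learner picks points $x_1,\dots,x_T$ from a convex set $\mathcal X\subseteq\mathbb R^d$, each before the convex loss $f_t$ of that round is known. Its regret is

$$R(T)=\sum_{t=1}^T f_t(x_t)-L_*,\qquad L_*=\min_{u\in\mathcal X}\sum_{t=1}^T f_t(u).$$

The worst-case rates for convex, exp-concave and strongly convex losses are $\sqrt T$, $d\log T$ and $\log T$. For smooth nonnegative losses, the UFO algorithm of Wang et al. (2020) attains $\sqrt{L_*}$, $d\log L_*$ and $\log L_*$ simultaneously, up to iterated logarithms of $T$. In all three cases, smoothness enters through the inequality $\|\nabla f\|^2=O(f)$.

These results show that smoothness suffices for replacing $T$ by $L_*$ in three classes. They leave open how much smoothness is necessary, what happens between the classes, and whether a learner can adapt to an unknown *degree* of smoothness.

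We address these questions with one formula. Normalize the diameter and the gradient bound to one. Let $\lambda(r)$ be the strong convexity of the losses at distance $r$, and let $h(\varepsilon)$ be their smoothness constant when gradient changes below $\varepsilon$ are ignored. The values $\lambda=0$ and $h=\infty$ are allowed. Define

$$h_d(\varepsilon,r)=\min\Big\{h(\varepsilon),\ \frac{\varepsilon\sqrt d}{r}\Big\},$$

$$\Psi(T,L)=\sup_{0<\varepsilon,r\le1}\ \min\Big\{\frac{\varepsilon^2}{\lambda(r)},\ \ \varepsilon r\sqrt T,\ \ r\sqrt{h_d(\varepsilon,r)L}+h_d(\varepsilon,r)\,r^2\Big\}.\tag{1}$$

The three entries are the familiar strongly convex, convex and smooth bounds for gradient size $\varepsilon$ and diameter $r$. Through $h_d$, finite dimension acts as a substitute for smoothness.

Our algorithm has regret $O((1+\Psi(T,L_*))\log(2+d+L_*))$ for all pairs of profiles at once (Theorem 3). On the ball, if $\lambda\le1/64$ and $h\ge1$, no learner improves on $\Psi$ by more than a constant when $3\le\Psi\le L_*$ (Theorem 4).

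Consider uniformly convex losses of degree $q$, whose worst-case rate is $T^{(q-2)/(2q-2)}$. If their gradients are $\nu$-Hölder, the minimax regret on the ball over all horizons is as follows, up to the logarithmic factor and for $L_*\ge9$.

| Regime | Minimax regret |
|---|---|
| $\nu\ge\frac{q-2}{q+2}$ | $L_*^{(q-2)/(2q-2)}$ |
| $\nu<\frac{q-2}{q+2}$ and $L_*\ge\sqrt d$ | $\big(L_*^{\,q-2-2\nu}\,d^{\,(q-2-\nu(q+2))/2}\big)^{1/(2q-3-3\nu)}$ |

For example, quartic curvature has worst-case rate $T^{1/3}$. Gradients that are $1/3$-Hölder already give $L_*^{1/3}$, whereas without smoothness the rate is $d^{1/5}L_*^{2/5}$.

The upper bound faces three obstacles:

- Without smoothness, a small loss does not control $\sum_t\|g_t\|^2$, where $g_t$ is the observed subgradient.
- The usual second-order bounds for exp-concave losses avoid this sum, but they give $d$ in place of $\sqrt d$ in $h_d$.
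- Those bounds also contain $\log T$, which no function of $d$ and $L_*$ controls.

We handle the first two by running exponential weights on Huber surrogates while keeping the posterior strongly log-concave. For the third, we filter out the directions in which the comparator has already been located, and hand them to a second learner whose regret is constant.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\|x\|_A^2=x^\top Ax$, and $(a)_+=\max\{a,0\}$. The letter $C$ denotes numerical constants that may change between lines. For a comparator $u$, we write $a_t=\langle g_t,x_t-u\rangle$ and $r_t=\|x_t-u\|$. The Huber function is $\phi_\sigma(a)=a^2-(|a|-\sigma)_+^2$. It is even, convex and $2\sigma$-Lipschitz, and its derivative is $2$-Lipschitz. It satisfies $\phi_\sigma(a)\le\min\{a^2,2\sigma|a|\}$ and $\phi_\sigma(a+e)\le2\phi_\sigma(a)+2e^2$.

## Related Work

Small-loss bounds for smooth losses were proved by Srebro et al. (2010) in the convex case and by Orabona et al. (2012) in the exp-concave case. MetaGrad (van Erven and Koolen, 2016) and Maler (Wang et al., 2019) adapt to unknown curvature, and UFO joins these two lines. Later universal methods obtain gradient-variation bounds (Yan et al., 2024; P. Zhao et al., 2025; Yu and Zhao, 2026) or use a single learner (Yang et al., 2027). Their guarantees yield small-loss bounds when gradients are Lipschitz. Y. Zhao et al. (2025) treat Hölder gradients, with bounds that depend on $T$ when $\nu<1$.

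Without smoothness, horizon-free bounds are known in contextual search (Liu et al., 2021). Sakaue (2026) studies minimax small-loss regret for general convex losses, and Mayo (2026) does so for linear losses on $\ell_p$ balls. The corner $\lambda\equiv0$, $h\equiv\infty$ of (1) belongs to this line, and we claim no novelty for it. Uniform convexity was studied by Sridharan and Tewari (2010) and Juditsky and Nesterov (2014), with rates in terms of the horizon. To our knowledge, the characterization (1), the threshold, and the simultaneous adaptation to both profiles are new.

Several of our tools are borrowed. Treating a weakly smooth function as inexactly smooth follows Nesterov (2015). Our meta-algorithm is that of MetaGrad, and our isotropic surrogate is that of UFO. Van der Hoeven et al. (2018) explain the use of Gaussian priors in exponential weights. The gradient correction after projection comes from Cutkosky and Orabona (2018) and Cutkosky (2020). We recall the pairing of a self-normalized rank-one update with a trace-power potential from work on online inverse optimization (Cai et al., 2026).

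## Main Results

We first fix the setting and construct an algorithm whose bound still depends on the total size of the gradients. We then remove this dependence and show that the resulting rate is nearly optimal.

### Preliminary

**Assumption 1.** The set $\mathcal X$ is compact and convex, contains $0$, and has diameter at most $1$.

**Assumption 2.** Each $f_t:\mathbb R^d\to[0,\infty)$ is convex, and its subgradients at points of $\mathcal X$ have norm at most $1$. After playing $x_t$, the learner observes $f_t(x_t)$ and one subgradient $g_t\in\partial f_t(x_t)$.

Other known bounds on the diameter and the subgradients reduce to these by rescaling.

**Definition 1.** A nondecreasing function $\lambda:(0,1]\to[0,\infty)$ is a *curvature profile* of $f$ if, for all distinct $x,u\in\mathcal X$ and $g\in\partial f(x)$,
$$f(u)\ge f(x)+\langle g,u-x\rangle+\lambda(\|u-x\|)\,\|u-x\|^2 .$$

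**Definition 2.** A nonincreasing function $h:(0,1]\to(0,\infty]$ is a *smoothness profile* of $f$ if, for all distinct $x,x'\in\mathbb R^d$, $g\in\partial f(x)$, $g'\in\partial f(x')$ and $\varepsilon\in(0,1]$,
$$\|g-g'\|\le\max\{\varepsilon,\ h(\varepsilon)\|x-x'\|\}.$$

Constant profiles describe strong convexity and ordinary smoothness. A $\nu$-Hölder gradient with constant one gives $h(\varepsilon)=\varepsilon^{1-1/\nu}$. Every convex function has the profiles $\lambda\equiv0$ and $h\equiv\infty$. Since $h_d(\varepsilon,r)r^2\le\sqrt d$, we always have
$$\Psi(T,L)\le d^{1/4}\sqrt L+\sqrt d.\tag{2}$$

The next lemma is the only place where the upper bound uses losses outside $\mathcal X$.

**Lemma 1.** Let $f:\mathbb R^d\to[0,\infty)$ be convex with smoothness profile $h$. If $h(\varepsilon)<\infty$, $g\in\partial f(x)$ and $\|g\|\ge2\varepsilon$, then $\|g\|^2\le4h(\varepsilon)f(x)$.

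We also use three standard facts.

**Lemma 2.**

(a) (Brascamp and Lieb, 1976.) Let $v$ have density proportional to $e^{-U}$ on a convex body, where $U-\frac\kappa2\|\cdot\|^2$ is convex. Then $\mathrm{Cov}(v)\preceq I/\kappa$. Applying this to all exponential tilts gives $\ln\mathbb E\, e^{\langle\theta,v-\mathbb Ev\rangle}\le\|\theta\|^2/(2\kappa)$.

(b) (Prékopa, 1973.) Affine images and independent sums of log-concave random vectors are log-concave.

(c) (Barlow et al., 1963.) A symmetric log-concave real variable $Y$ satisfies $\mathbb EY^{2k}\le(2k)!\,(\mathbb EY^2/2)^k$ for all integers $k\ge1$.

### Exponential Weights with Two Surrogates

In each round, our first algorithm outputs a point $y_t$ in the ball $\mathcal Y=\{v:\|v\|\le2\}$. It then receives a vector $g^c_t$ with $\|g_t^c\|\le1$, a center $x_t\in\mathcal X$, and a level $i_t\in\{0,\dots,m\}$.

An expert is a pair $(\eta,b)$. The learning rate $\eta$ lies in $\{2^{-5},\dots,2^{-m}\}$. The *table* $b=(b(0),\dots,b(m))$ is obtained from a nonincreasing sequence in $\{1,2^{-1},\dots,2^{-m}\}$ by setting any subset of its entries to zero. The pool $\mathcal E$ of all experts has size at most $m8^{m+1}$. We abbreviate $b_t=b(i_t)$.

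**Algorithm 1: Profile Exponential Weights (PEW).** Each expert starts with weight $\pi_1=1$, precision $S_1=1$, and density $\mu_1(v)\propto e^{-d\|v\|^2}$ on $\mathcal Y$. We suppress the expert index. In round $t$:

1. Each expert computes the mean $\bar v_t$ of $\mu_t$. Output $y_t=\sum_{\mathcal E}\eta\pi_t\bar v_t\big/\sum_{\mathcal E}\eta\pi_t$.
2. Receive $(g_t^c,x_t,i_t)$, and put $c_t(v)=\langle g_t^c,y_t-v\rangle$.
3. Each expert calls the round *isotropic* if $S_tb_t^2<1$, and *directional* otherwise. With $\sigma_t=\|g_t^c\|/\sqrt{2dS_t}$, it forms
$$s_t(v)=-\eta c_t(v)+\eta^2c_t(v)^2+\begin{cases}\eta^2\|g_t^c\|^2\|v-x_t\|^2&\text{(isotropic)},\\ 25d\eta^2\phi_{\sigma_t}(c_t(v))&\text{(directional)}.\end{cases}$$
4. Each expert sets $\mu_{t+1}\propto\mu_te^{-ds_t}$ and $\pi_{t+1}=\pi_t\exp(\eta c_t(\bar v_t)-\eta^2c_t(\bar v_t)^2)$. It sets $S_{t+1}=S_t+\eta^2\|g_t^c\|^2$ in isotropic rounds, and $S_{t+1}=S_t$ otherwise.

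Thus an expert contracts in all directions until its working radius $S_t^{-1/2}$ falls to $b_t$. After that, it contracts only along the gradient. The next lemma shows that a penalty with linear tails suffices for this.

**Lemma 3.** Let $c$ be a log-concave real variable with variance at most $\sigma^2$. If $\kappa\ge0$, $\kappa\sigma\le1/50$ and $|\kappa'|\le2\kappa$, then
$$\mathbb E\exp\big(\kappa'(c-\mathbb Ec)-25\kappa^2\phi_\sigma(c)\big)\le1.$$

**Theorem 1.** Suppose the expert $(\eta,b)$ satisfies $\eta\sqrt d\,\|g_t^c\|b_t\le1/200$ for all $t\le n$. Then, for every $u$ with $\|u\|\le1$,
$$-\sum_{t=1}^ns_t(u)\le\ln|\mathcal E|+3+3\ln\Big(1+d\sum_{t=1}^n\|g_t^c\|^2\Big).$$

**Remark 1.** After division by $\eta$, the Huber penalty has slope at most $50d\eta\sigma_t=O(\eta\sqrt d\,\|g_t^c\|b_t)$. This is the source of $\sqrt d$ in (1).

### Removing the Horizon

If PEW received the raw subgradients, the logarithm in Theorem 1 could be of order $\log T$ even when $L_*=0$. We therefore split each subgradient into a coarse part $g_t^c$ and a fine part $g_t^f$.

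**Algorithm 2: Filtered Universal Small-loss Exponential weights (FUSE).** The algorithm runs in phases. The first has budget $B=C_0d^2$, where $C_0$ is a sufficiently large numerical constant, and each later phase squares the budget.

At the start of a phase, reset time to $t=1$ and start PEW with $m=\lceil2\log_2B\rceil$. Set $\zeta=(50d^2B)^{-4}$, $M_1=I$ and $Q_1(v)=\|v\|^2$. Write $K_t=\{v\in\mathcal X:Q_t(v)\le4\}$ and $P_t=(I+\zeta M_t)^{-1}$. In round $t$:

1. Get $y_t$ from PEW, and compute $z_t=\arg\min_{z\in K_t}\big\{\sum_{j<t}\langle g_j^f,z\rangle+Q_t(z)\big\}$.
2. Put $\hat x_t=P_ty_t+(I-P_t)z_t$, and play $x_t=\arg\min_{x\in K_t}\|x-\hat x_t\|_{P_t^{-1}}$.
3. Observe $f_t(x_t)$ and $g_t$. With $\mathbf n_t=P_t^{-1}(\hat x_t-x_t)$, set
$$\tilde g_t=g_t+\frac{(-\langle g_t,P_t\mathbf n_t\rangle)_+}{\|\mathbf n_t\|_{P_t}^2}\,\mathbf n_t,\qquad g_t^c=P_t\tilde g_t,\qquad g_t^f=(I-P_t)\tilde g_t .$$
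4. Send $g_t^c$, $x_t$ and $i_t=\min\{m,\lfloor\log_2(1/\|g_t\|)\rfloor\}$ to PEW.
5. With $w_t=\|g_t\|_{M_t^{-1}}$, update
$$M_{t+1}=M_t+\frac{g_tg_t^\top}{5Bw_t},\qquad Q_{t+1}(v)=Q_t(v)+\frac{\langle g_t,x_t-v\rangle^2}{5Bw_t}.$$
6. End the phase if $\sum_{j\le t}f_j(x_j)>B$ or $K_{t+1}=\emptyset$.

If $\mathbf n_t=0$, we take $\tilde g_t=g_t$. If $g_t=0$, we take $i_t=m$ and leave $M_t$ and $Q_t$ unchanged.

**Lemma 4.** Consider the first $n$ rounds of a phase. Let $u\in K_n$ and $e_t=\langle g_t^f,z_t-u\rangle$. Then $a_t\le c_t(u)+e_t$, $\|g_t^c\|\le\|g_t\|$ and $|e_t|\le1$ for all $t\le n$. Moreover,
$$\sum_{t\le n}\|g_t^c\|^2\le\frac1{d\zeta},\qquad\sum_{t\le n}e_t\le5,\qquad\sum_{t\le n}e_t^2\le\frac{16}d .$$

**Theorem 2.** Suppose Assumptions 1 and 2 hold. Let $u\in\mathcal X$ have total loss at most $B$ in the first $n$ rounds of a phase with budget $B$. Then $u\in K_{n+1}$ and $\sum_{t\le n}a_t\le B/2$.

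Furthermore, every expert with $\eta\sqrt d\,\|g_t\|b_t\le1/200$ for all $t\le n$ gives
$$\sum_{t\le n}a_t\le\frac{C\log B}\eta+3\eta\sum_{t\le n}\|g_t\|^2(r_t^2-b_t^2)_++75\eta\sqrt d\sum_{t\le n}\|g_t\|\,b_t\,|a_t| .\tag{3}$$
Every grid value $\eta\le1/(200\sqrt d)$ also gives
$$\sum_{t\le n}a_t\le\frac{C\log B}\eta+52d\eta\sum_{t\le n}a_t^2 .\tag{4}$$

**Remark 2.** With $b\equiv0$, inequality (3) has the form of UFO's bound for strongly convex losses. A nonzero entry exchanges part of that quadratic term for a multiple of $|a_t|$. Because $a_t\ge f_t(x_t)-f_t(u)\ge-f_t(u)$, this new term is controlled without smoothness:
$$\sum_t|a_t|\le\sum_ta_t+2\sum_tf_t(u).\tag{5}$$

### A Universal Bound and Its Optimality

**Theorem 3.** Suppose Assumptions 1 and 2 hold. For every curvature profile $\lambda$ and smoothness profile $h$ shared by the losses, FUSE satisfies
$$R(T)\le C\,\big(1+\Psi(T,L_*)\big)\log(2+d+L_*).$$
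If the losses are $\alpha$-exp-concave on $\mathcal X$, it also satisfies $R(T)\le Cd(1+1/\alpha)\log(2+d+L_*)$. The algorithm uses none of $\lambda,h,\alpha,T,L_*$.

Now let $\mathcal X$ be the ball of radius $1/2$ centered at the origin. Let $\mathcal V(T,L)$ be the minimax expected regret over sequences that satisfy Assumption 2, have profiles $\lambda$ and $h$, and have $L_*\le L$. In this definition the learner may randomize, know all parameters, and observe each loss in full after playing.

**Theorem 4.** If $\lambda\le1/64$, $h\ge1$ and $\min\{L,\Psi(T,L)\}\ge3$, then
$$\mathcal V(T,L)\ge\frac{\min\{L,\Psi(T,L)\}}{1000}.$$

**Remark 3.** By (2), $\Psi\le2L$ whenever $L\ge\sqrt d$. In that range, under the conditions of Theorem 4, the two theorems differ by one logarithm. This factor cannot be deleted from Theorem 3 in general: strongly convex quadratics have $\Psi=O(1)$ and force logarithmic regret (Abernethy et al., 2008). For fully smooth convex or strongly convex losses, existing bounds can be better than ours by logarithmic factors.

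For the power scales, take $\lambda(r)=r^{q-2}/64$ for $2\le q<\infty$, and $\lambda\equiv0$ for $q=\infty$. Take $h(\varepsilon)=\varepsilon^{1-1/\nu}$ for $0<\nu\le1$, and $h\equiv\infty$ for $\nu=0$. Put $\mathcal V(L)=\sup_T\mathcal V(T,L)$. The symbol $\tilde\Theta$ hides a factor $O(\log(2+d+L))$, and exponents at $q=\infty$ are read as limits.

**Corollary 1 (smoothness threshold).** Let $\nu_*=(q-2)/(q+2)$ and $\gamma=q-2-\nu(q+2)$.

(a) If $\nu\ge\nu_*$, then for all $d$ and all $L\ge9$,
$$\mathcal V(L)=\tilde\Theta\big(L^{(q-2)/(2q-2)}\big).$$

(b) If $\nu<\nu_*$, then for all $L\ge\max\{9,\sqrt d\}$,
$$\mathcal V(L)=\tilde\Theta\Big(\big(L^{q-2-2\nu}\,d^{\gamma/2}\big)^{1/(2q-3-3\nu)}\Big).$$

(c) If $\nu<\nu_*$, then $\mathcal V(1)\ge d^{\gamma/(2q)}/256-1$, which is unbounded in $d$.

**Remark 4.** For these profiles, the last entry of (1) is inactive when $L\ge T$, and $\Psi$ is then of order $T^{(q-2)/(2q-2)}$. So part (a) is precisely the substitution of $L$ for $T$. In part (b), the exponent of $L$ is strictly larger for every finite $q$. Strongly convex losses need no smoothness to reach the threshold, while general convex losses need all of it.

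## Conclusion and Future Work

For normalized profiles on the ball, formula (1) gives the minimax small-loss regret up to one logarithm whenever $3\le\Psi\le L_*$, and one algorithm attains it for all profiles. On the power scales, smoothness improves the exponents until $\nu=(q-2)/(q+2)$ and has no further effect on them.

Three questions remain open. Our lower bound does not match when $\Psi$ is much larger than $L_*$. The exact logarithmic factors are undetermined. Finally, FUSE computes exact means for a pool whose size is a high-degree polynomial in $d+L_*$, so a practical algorithm is still missing.

## References

- Abernethy, J.; Bartlett, P.; Rakhlin, A.; Tewari, A. 2008. Optimal strategies and minimax lower bounds for online convex games. *COLT*.
- Barlow, R.; Marshall, A.; Proschan, F. 1963. Properties of probability distributions with monotone hazard rate. *Ann. Math. Statist.*
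- Brascamp, H.; Lieb, E. 1976. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*
- Cai, Y., et al. 2026. Efficient online inverse optimization with $O(d)$ regret. Preprint.
- Cutkosky, A. 2020. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*.
- Cutkosky, A.; Orabona, F. 2018. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*.
- Hazan, E.; Agarwal, A.; Kale, S. 2007. Logarithmic regret algorithms for online convex optimization. *Machine Learning*.
- Juditsky, A.; Nesterov, Y. 2014. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems*.
- Liu, A.; Paes Leme, R.; Schneider, J. 2021. Optimal contextual pricing and extensions. *SODA*.
- Mayo, J. 2026. Minimax-optimal small-loss bounds for online linear optimisation on $\ell_p$ balls. arXiv:2610.36097.
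- Nesterov, Y. 2015. Universal gradient methods for convex optimization problems. *Math. Program.*
- Orabona, F.; Cesa-Bianchi, N.; Gentile, C. 2012. Beyond logarithmic bounds in online learning. *AISTATS*.
- Prékopa, A. 1973. On logarithmic concave measures and functions. *Acta Sci. Math.*
- Sakaue, S. 2026. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572.
- Srebro, N.; Sridharan, K.; Tewari, A. 2010. Smoothness, low noise and fast rates. *NIPS*.
- Sridharan, K.; Tewari, A. 2010. Convex games in Banach spaces. *COLT*.
- van der Hoeven, D.; van Erven, T.; Kotłowski, W. 2018. The many faces of exponential weights in online learning. *COLT*.
- van Erven, T.; Koolen, W. 2016. MetaGrad: Multiple learning rates in online learning. *NIPS*.
- Wang, G.; Lu, S.; Zhang, L. 2019. Adaptivity and optimality: A universal algorithm for online convex optimization. *UAI*.
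- Wang, G.; Lu, S.; Hu, Y.; Zhang, L. 2020. Adapting to smoothness: A more universal algorithm for online convex optimization. *AAAI*.
- Yan, Y.-H.; Zhao, P.; Zhou, Z.-H. 2024. A simple and optimal approach for universal online learning with gradient variations. *NeurIPS*.
- Yang, W.; Schliserman, M.; Zhao, P.; Koren, T.; Zhang, L. 2027. Revisiting universal online convex optimization. arXiv:2612.49342.
- Yu, H.; Zhao, P. 2026. A simple and unified method for gradient-variation regret. arXiv:2610.26473.
- Zhao, P.; Yan, Y.-H.; Yu, H.; Zhou, Z.-H. 2025. Adaptivity and universality: Problem-dependent universal regret for online convex optimization. arXiv:2511.19937.
- Zhao, Y.; Yan, Y.-H.; Levy, K.; Zhao, P. 2025. Gradient-variation online adaptivity for accelerated optimization with Hölder smoothness. arXiv:2511.02276.

## Proof of Main Theorems

### Proof of Theorem 1

**The meta-algorithm.** Write $\bar c_t=c_t(\bar v_t)$, so that $|\eta\bar c_t|\le1/8$. The definition of $y_t$ gives $\sum_{\mathcal E}\pi_t\eta\bar c_t=0$. Since $e^{a-a^2}\le1+a$ for $a\ge-1/2$, the total weight never increases. Hence every expert satisfies
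$$\sum_{t\le n}(\eta\bar c_t-\eta^2\bar c_t^2)\le\ln|\mathcal E|.\tag{6}$$

**One round of the expert.** Put $\eta'=\eta(1-2\eta\bar c_t)$, so that $|\eta'|\le2\eta$. Concavity gives
$$\eta c-\eta^2c^2\le\eta\bar c_t-\eta^2\bar c_t^2+\eta'(c-\bar c_t)\quad\text{for all }c.$$
The function $-\ln\mu_t$ is $2dS_t$-strongly convex on $\mathcal Y$. By Lemma 2, the variable $c_t(v)$ with $v\sim\mu_t$ is log-concave, with mean $\bar c_t$ and variance at most $\sigma_t^2$.

In an isotropic round, drop the nonnegative penalty and apply Lemma 2(a). In a directional round, $S_t^{-1/2}\le b_t$, so
$$d\eta\sigma_t\le\eta\sqrt{d/2}\,\|g_t^c\|b_t\le1/200,\tag{7}$$
and Lemma 3 applies with $\kappa=d\eta$ and $\kappa'=d\eta'$. Together, the two cases give
$$\frac1d\ln\mathbb E_{\mu_t}e^{-ds_t}\le\eta\bar c_t-\eta^2\bar c_t^2+\frac{S_{t+1}-S_t}{S_t}.$$
Let $W=\sum_{t\le n}\|g_t^c\|^2$. Since $a\le2\ln(1+a)$ on $[0,1]$,
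$$\sum_{t\le n}\frac{S_{t+1}-S_t}{S_t}\le2\ln S_{n+1}\le2\ln(1+W).\tag{8}$$
Summing over rounds and using (6), we obtain
$$\frac1d\ln\mathbb E_{\mu_1}e^{-d\sum_ts_t}\le\ln|\mathcal E|+2\ln(1+W).\tag{9}$$

**The comparator.** Let $\tau=(1+dW)^{-1/2}$, and let $v$ be uniform on the ball of radius $\tau$ around $u$. This ball lies in $\mathcal Y$. First-order terms average to zero, so
$$\mathbb E\,s_t(v)\le s_t(u)+26d\eta^2\|g_t^c\|^2\tau^2\le s_t(u)+d\|g_t^c\|^2\tau^2 .$$
Also $\mathbb E\|v\|^2\le1+\tau^2$. The normalizing constant of $\mu_1$ is at most $\mathrm{vol}(\mathcal Y)$. Restrict the integral in (9) to the small ball and apply Jensen's inequality. The left side of (9) is then at least
$$\ln(\tau/2)-2-\sum_ts_t(u),$$
which proves the theorem. ∎

### Proof of Theorem 2

We use induction on $n$. We have $u\in K_1$. The losses are nonnegative, so the hypothesis also holds on shorter prefixes, and we may assume $u\in K_n$. All sums below run over $t\le n$.

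By Lemma 4, the right sides of Theorem 1 and of (8) are $O(\log B)$. Write $c_t=c_t(u)$, and divide the bound of Theorem 1 by $\eta$:
$$\sum c_t\le\frac{C\log B}\eta+\eta\sum c_t^2+25d\eta\sum_{\rm dir}\phi_{\sigma_t}(c_t)+\eta\sum_{\rm iso}\|g_t^c\|^2r_t^2 .$$
Put $\hat a_t=c_t+e_t$. Then $c_t^2\le2\hat a_t^2+2e_t^2$ and $\phi_{\sigma_t}(c_t)\le2\phi_{\sigma_t}(\hat a_t)+2e_t^2$. Lemma 4 bounds the total contribution of the $e_t$ by a constant. Thus
$$\sum\Big(\hat a_t-2\eta\hat a_t^2-50d\eta\,\mathbf 1_{\rm dir}\,\phi_{\sigma_t}(\hat a_t)\Big)\le\frac{C\log B}\eta+\eta\sum_{\rm iso}\|g_t^c\|^2r_t^2 .$$
Each summand on the left is nondecreasing in $\hat a_t$ on $(-\infty,4]$. Indeed, $16\eta\le1/2$, and (7) gives $100d\eta\sigma_t\le1/2$ in directional rounds. Since $a_t\le\hat a_t\le4$,
$$\sum a_t\le\frac{C\log B}\eta+2\eta\sum a_t^2+50d\eta\sum_{\rm dir}\phi_{\sigma_t}(a_t)+\eta\sum_{\rm iso}\|g_t^c\|^2r_t^2 .\tag{10}$$

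For $b\equiv1$, all rounds are directional, and (10) gives (4).

To obtain (3), we bound the three sums on the right of (10) separately.

- Since $|a_t|\le\|g_t\|r_t$, we have $a_t^2\le\|g_t\|b_t|a_t|+\|g_t\|^2(r_t^2-b_t^2)_+$.
- In directional rounds, (7) gives $50d\eta\phi_{\sigma_t}(a_t)\le71\eta\sqrt d\,\|g_t\|b_t|a_t|$.
- In isotropic rounds, $b_t^2<1/S_t$, so
$$\eta\|g_t^c\|^2r_t^2\le\eta\|g_t\|^2(r_t^2-b_t^2)_++\frac{S_{t+1}-S_t}{\eta S_t}.$$
By (8), the last terms sum to $O(\log B)/\eta$.

This proves (3).

It remains to close the induction. Apply (4) with the grid value $\eta\in(\frac1{2000d},\frac1{1000d}]$. Using $|a_t|\le1$ and (5),
$$\sum a_t\le Cd\log B+0.052\Big(\sum a_t+2B\Big).$$
The constant $C$ does not depend on $C_0$. As $B\ge C_0d^2$, a sufficiently large $C_0$ gives $\sum a_t\le B/2$, and hence $\sum|a_t|\le5B/2$.

The function $Q_t$ is a sum of squares of affine functions, with quadratic part $M_t$. The triangle inequality therefore gives
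$$\|v-v'\|_{M_t}\le\sqrt{Q_t(v)}+\sqrt{Q_t(v')}\le4\qquad(v,v'\in K_t).\tag{11}$$
Thus $|a_t|\le4w_t$, and $Q_{n+1}(u)\le1+\frac4{5B}\sum|a_t|\le3$. So $u\in K_{n+1}$. ∎

### Proof of Theorem 3

Let $u$ attain $L_*$. First consider an initial segment of a phase on which $u$ has loss $L\le B$. Put
$$\Lambda=1+\Psi(T,L),\qquad\theta=\frac{2\Lambda^2}{L+\Lambda}.$$
By (2), $\Lambda\le B$, and so $\theta\ge1/B$. Choose the grid value $\eta\in(\frac1{6400\Lambda},\frac1{3200\Lambda}]$.

**Radii.** Put $\varepsilon_i=2^{-i-2}$. A round of level $i$ has $\|g_t\|\le4\varepsilon_i$, and also $\|g_t\|>2\varepsilon_i$ if $i<m$. Let $\rho_i$ be the smallest $\rho\in\{1,2^{-1},\dots,2^{-m}\}$ such that $\rho=1$ or $\varepsilon_i^2\le\Lambda\lambda(\rho)$. The sequence $\rho_i$ is nonincreasing in $i$.

If $r_t>\rho_i$, then $\rho_i<1$, and so $\varepsilon_i^2\le\Lambda\lambda(r_t)$. Hence every round of level $i$ satisfies
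$$3\eta\|g_t\|^2(r_t^2-\rho_i^2)_+\le\tfrac12\lambda(r_t)r_t^2,\tag{12}$$
where the right side is zero if $r_t=0$.

**The table.** We choose $b(i)\in\{0,\rho_i\}$ by the first case that applies.

*Case 1: $i=m$ or $\rho_i=2^{-m}$.* Set $b(i)=\rho_i$. Rounds of this level satisfy $\sqrt d\,\|g_t\|b_t\le\sqrt d/B^2\le\theta$.

In the remaining cases, put $r=\rho_i/2$. Minimality of $\rho_i$ gives $\varepsilon_i^2/\lambda(r)>\Lambda$. So one of the other two entries of (1), evaluated at $(\varepsilon_i,r)$, is at most $\Lambda$.

*Case 2: $\varepsilon_ir\sqrt T\le\Lambda$.* Set $b(i)=0$. Then $3\eta\|g_t\|^2\rho_i^2\le192\eta\Lambda^2/T\le\Lambda/T$.

Otherwise the third entry is at most $\Lambda$, which implies $h_d(\varepsilon_i,r)r^2\le\min\{\Lambda^2/L,\Lambda\}\le\theta$.

*Case 3: $h_d(\varepsilon_i,r)=\varepsilon_i\sqrt d/r$.* Set $b(i)=\rho_i$. Then $\sqrt d\,\|g_t\|b_t\le8\sqrt d\,\varepsilon_ir\le8\theta$.

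*Case 4: $h_d(\varepsilon_i,r)=h(\varepsilon_i)$.* Set $b(i)=0$. Lemma 1 gives $\|g_t\|^2\rho_i^2\le16\theta f_t(x_t)$.

The expert $(\eta,b)$ belongs to the pool. It satisfies the condition of Theorem 2, because $8\eta\theta\le1/200$.

**Regret on the segment.** Put $A=\sum a_t$ and $Z=\sum\lambda(r_t)r_t^2$, so the regret against $u$ is at most $A-Z$. We may assume $A>0$. In rounds with $b_t=0$, use $r_t^2\le(r_t^2-\rho_{i_t}^2)_++\rho_{i_t}^2$. Then (3), (12) and the four cases give
$$A\le C\Lambda\log B+\frac Z2+\eta\theta\Big(48\sum f_t(x_t)+600\sum|a_t|\Big).$$
Both sums are at most $A+2L$, by convexity and (5). Also $\eta\theta\le\Lambda/(1600(L+\Lambda))$. So the last term is at most $A/2+\Lambda$, and therefore
$$A-Z\le C\Lambda\log B\le C\big(1+\Psi(T,L_*)\big)\log B.\tag{13}$$

For exp-concave losses, Lemma 3 of Hazan et al. (2007) gives $f_t(x_t)-f_t(u)\le a_t-\frac\beta2a_t^2$ with $\beta=\frac12\min\{\frac14,\alpha\}$. Its proof applies equally to subgradients. Inequality (4) with a grid value $\eta\in(\frac\beta{400d},\frac\beta{200d}]$ then bounds the regret on the segment by $C(d/\beta)\log B$. If there is no such grid value, then $B^2\le200d/\beta$, and the bound $B/2$ from Theorem 2 suffices.

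**Summing the phases.** The last round of each phase costs at most $1$. On the preceding rounds, the learner's loss is at most $B$. Either the loss of $u$ on those rounds exceeds $B$, so the regret there is negative, or the bounds above apply.

Suppose a phase ends by Step 6. If $u$ has loss at most $B$ in the whole phase, Theorem 2 shows that $K_{t+1}\ne\emptyset$ and that the regret is at most $B/2$. The learner's loss must then exceed $B$, so $u$ has loss at least $B/2$. In either case, $B\le2L_*$.

The final budget is therefore at most $\max\{C_0d^2,4L_*^2\}$. Since $\log B$ doubles between phases, its sum over all phases is $O(\log(2+d+L_*))$. ∎

### Proof of Theorem 4

**Admissible losses.** Fix $\varepsilon,r\in(0,1]$ and a finite $H$ with $0<H\le h(\varepsilon)$. Put $\delta=\varepsilon/H$, and define
$$\psi(z)=\frac H4\,\phi_{\delta/2}(z),\qquad U(x)=\lambda(r)\|x\|^2+\frac18\Big(\|x\|-\frac r8\Big)_+^2 .$$
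We claim that $\psi(x^{(j)}-c)+U(x)$ is admissible for every coordinate $j$ and every $c\in\mathbb R$.

The first term of $U$ supplies the required curvature at distances up to $r$. Now consider a segment of length $\ell>r$. At least half of it lies outside the ball of radius $r/4$, where the Hessian of $(\|x\|-r/8)_+^2$ is at least $I$. By Taylor's formula, the second term of $U$ has Bregman divergence at least
$$\frac18\int_{\ell/2}^{\ell}(\ell-s)\,ds=\frac{\ell^2}{64}\ge\lambda(\ell)\ell^2 .$$

The gradient of $U$ is $\frac12$-Lipschitz and vanishes at $0$. Also $|\psi'|\le\varepsilon/4$, so the gradient bound holds on $\mathcal X$. For every $\varepsilon'\in(0,1]$, monotonicity of $h$ gives
$$|\psi'(z)-\psi'(z')|\le\tfrac12\min\{\varepsilon,H|z-z'|\}\le\tfrac12\max\{\varepsilon',h(\varepsilon')|z-z'|\}.$$
Together with $h\ge1$, this verifies the smoothness profile. The same arguments show that $U(x-u)$ is admissible for every $u\in\mathcal X$.

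**Parameters.** Choose $\varepsilon,r$ so that the minimum $N$ of $L$ and the three entries of (1) is at least $0.7\min\{L,\Psi(T,L)\}$. In particular, $N>2$. Set
$$H=\min\Big\{h_d(\varepsilon,r),\frac{\varepsilon^2T}L\Big\},\qquad r'=\frac N{2\sqrt{HL}},\qquad T_0=\frac{HL}{\varepsilon^2}=\frac{L}{\varepsilon\delta}=\frac{N^2}{4\varepsilon^2r'^2}.$$

We check that $r'\le r$. If $H=\varepsilon^2T/L$, this follows from $N\le\varepsilon r\sqrt T$. Otherwise $N\le\min\{L,r\sqrt{HL}+Hr^2\}\le2r\sqrt{HL}$. Consequently $1\le T_0\le T$ and $\delta\ge r'/\sqrt d$.

Put $a=\min\{r',\delta\}/8$ and $k=\lfloor r'^2/(64a^2)\rfloor$. Then $1\le k\le d$ and $r'^2/128\le ka^2\le r'^2/64$. Since $r'^2/\delta^2=T_0N^2/(4L^2)$, we also have $k\le T_0$. Let $n=\lfloor T_0/k\rfloor$, so that $T_0/2\le kn\le T_0$.

**The sequence.** Give each coordinate $j\le k$ a block of $n$ rounds with losses
$$f_t(x)=\psi(x^{(j)}-\xi_t\delta)+U(x),$$
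where the $\xi_t$ are independent uniform signs. Let $u^{(j)}$ be $a$ times the sign of the sum of the $\xi_t$ in block $j$, and let the other coordinates of $u$ vanish. In the remaining $T-kn$ rounds, use $U(x-u)$. Those rounds add no loss for $u$ and nonnegative loss for the learner.

Since $\|u\|\le r'/8$, the terms $U(u)$ total at most
$$\frac{T_0\lambda(r)r'^2}{64}=\frac{N^2\lambda(r)}{256\varepsilon^2}\le\frac N{256}.$$
So for every choice of signs, the loss of $u$ is at most $T_0\cdot\frac\varepsilon4\cdot\frac{9\delta}8+\frac N{256}\le L$.

By symmetry and convexity, the learner's expected loss in each of the first $kn$ rounds is at least $\psi(\delta)$. The function $\psi$ is affine on $[\delta/2,\infty)$, so
$$\psi(u^{(j)}-\xi_t\delta)=\psi(\delta)-\frac\varepsilon4\,\xi_tu^{(j)}.$$
Khintchine's inequality gives $\mathbb E|\sum_{t=1}^n\xi_t|\ge\sqrt{n/2}$. The expected regret is therefore at least
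$$\frac\varepsilon4\,ak\sqrt{\frac n2}-\frac N{256}\ge\frac{\varepsilon r'\sqrt{T_0}}{8\sqrt{128}}-\frac N{256}\ge\frac N{182}-\frac N{256}\ge\frac N{700}.$$
Some fixed choice of signs attains this bound. ∎

### Proof of Corollary 1

Taking the supremum over $T$ removes the middle entry of (1). Call the result $\Psi(L)$. The choice $\varepsilon=r=1$ shows that $\Psi(L)>3$ for $L\ge9$. By Theorems 3 and 4, parts (a) and (b) follow once we evaluate $\Psi(L)$ and check that it is $O(L)$.

For finite $q$, put
$$A=\varepsilon^2r^{2-q},\qquad E=h(\varepsilon)r^2,\qquad F=\varepsilon r\sqrt d .$$
Up to a factor of $64$, $\Psi(L)$ is the supremum of $\min\big\{A,\ \sqrt{L\min\{E,F\}}+\min\{E,F\}\big\}$.

**(a)** For $q=2$, we have $3<\Psi(L)\le64$. For $2<q<\infty$, the condition $\nu\ge\nu_*$ gives
$$A^2E^{q-2}=\varepsilon^{4-(q-2)(1-\nu)/\nu}\le1.$$
Hence $\min\{A,E\}\le1$ and $\min\{A,\sqrt{LE}\}^{2q-2}\le L^{q-2}$. The choice $\varepsilon=1$, $r=L^{-1/(2q-2)}$ attains this order, which is $O(L)$.

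**(b)** Here $\gamma>0$. Since $F\le\sqrt d\le L$, the additive term is dominated and $\Psi(L)\le2L$. Comparing exponents gives
$$A^{1+\nu}E^{q\nu}F^\gamma\le d^{\gamma/2},$$
where the factor involving $E$ is omitted when $\nu=0$. Equality holds if $\nu>0$ or $\varepsilon=1$. Therefore
$$\min\{A,\sqrt{LE},\sqrt{LF}\}^{2q-3-3\nu}\le L^{q-2-2\nu}d^{\gamma/2}.$$

For the reverse inequality, take $\varepsilon=(r/\sqrt d)^\nu$, which makes $E=F$ when $\nu>0$. As $r\to0$, we have $A\to\infty$ and $F\to0$. At $r=1$, we have $A\le1\le\sqrt{LF}$. So some $r\in(0,1]$ satisfies $A=\sqrt{LF}$, and equality holds there.

For $q=\infty$, the first entry of (1) is infinite. The maximum of $\min\{E,F\}$ is $d^{(1-\nu)/2}$, attained at $r=1$ and $\varepsilon=d^{-\nu/2}$. This gives both (a) and (b).

**(c)** Use the admissible losses from the proof of Theorem 4, with $r=d^{-1/q}$, $\delta=r/\sqrt d$, $\varepsilon=\delta^\nu$ and $H=\varepsilon/\delta\le h(\varepsilon)$. For $j=1,\dots,d$, take
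$$f_j(x)=\psi(x^{(j)}-\xi_j\delta/8)+U(x)$$
with independent uniform signs. The comparator $u=\xi\delta/8$ has norm $r/8$ and total loss $d\lambda(r)r^2/64\le1$. The learner's expected loss is at least
$$d\,\psi(\delta/8)=\frac{d\,\delta^{1+\nu}}{256}=\frac{d^{\gamma/(2q)}}{256}.$$
∎

## Proof of Lemmas

### Proof of Lemma 1

Let $x'=x-g/(2h(\varepsilon))$ and $g'\in\partial f(x')$. Definition 2 gives $\|g-g'\|\le\|g\|/2$. Hence
$$f(x)\ge f(x')+\langle g',x-x'\rangle\ge\frac{\|g\|^2}{4h(\varepsilon)}.$$
∎

### Proof of Lemma 3

Let $\omega^2\le\sigma^2$ be the variance of $c$. The claim is immediate if $\omega=0$. Otherwise, let $c'$ be an independent copy of $c$, and put $Y=c-c'$. Lemma 2 gives $\mathbb EY^{2k}\le(2k)!\,\omega^{2k}$.

Since $(|y|-\sigma)_+\le y^2/(4\sigma)$, we have $\phi_\sigma(y)\ge y^2-y^4/(16\sigma^2)$. Because $\phi_\sigma$ is convex and even,
$$\mathbb E\,\phi_\sigma(c)\ge\mathbb E\,\phi_\sigma(Y/2)\ge\frac{\omega^2}2-\frac{24\omega^4}{256\sigma^2}\ge\frac25\,\omega^2 .$$

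Let $Z$ denote the exponent in the lemma. The last display gives $\mathbb EZ\le-10\kappa^2\omega^2$. As a function of $c$, $Z$ is Lipschitz with constant $2\kappa+50\kappa^2\sigma\le3\kappa$. Let $Z'$ be the same function of $c'$. Jensen's inequality and symmetry give
$$\mathbb E\,e^{Z-\mathbb EZ}\le\mathbb E\cosh(Z-Z')\le\mathbb E\cosh(3\kappa Y)\le\frac1{1-9\kappa^2\omega^2}\le e^{10\kappa^2\omega^2}.$$
Multiplying by $e^{\mathbb EZ}$ proves the lemma. ∎

### Proof of Lemma 4

**The split.** The sets $K_t$ are nested, so $u\in K_t$ for all $t\le n$. Optimality of $x_t$ gives $\langle\mathbf n_t,x_t-u\rangle\ge0$. By construction, $\tilde g_t-g_t$ is a nonnegative multiple of $\mathbf n_t$, and $\langle\tilde g_t,\hat x_t-x_t\rangle\ge0$. Therefore
$$a_t\le\langle\tilde g_t,x_t-u\rangle\le\langle\tilde g_t,\hat x_t-u\rangle=c_t(u)+e_t .$$

The vector $\tilde g_t$ is either $g_t$ or an orthogonal projection of $g_t$ in the inner product defined by $P_t$. So $\|\tilde g_t\|_{P_t}\le\|g_t\|_{P_t}$. Since $P_t^2\preceq P_t\preceq I$ and $(I-P_t)M_t^{-1}(I-P_t)\preceq\zeta P_t$,
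$$\|g_t^c\|^2\le\|g_t\|_{P_t}^2\le\|g_t\|^2,\qquad\|g_t^f\|^2_{M_t^{-1}}\le\zeta\|g_t\|_{P_t}^2 .\tag{14}$$

**A summable potential.** Suppose $g_t\ne0$. The Sherman–Morrison formula gives
$$g_t^\top M_{t+1}^{-1}g_t=\frac{w_t^2}{1+w_t/(5B)}\ge\frac{w_t^2}2 .$$
We use convexity of $M\mapsto\operatorname{tr}M^{-1/4}$, followed by Jensen's inequality in an eigenbasis of $M_{t+1}$ and $\|g_t\|\le1$:
$$\operatorname{tr}M_t^{-1/4}-\operatorname{tr}M_{t+1}^{-1/4}\ge\frac{g_t^\top M_{t+1}^{-5/4}g_t}{20Bw_t}\ge\frac{(w_t^2/2)^{5/4}}{20Bw_t}\ge\frac{w_t^{3/2}}{50B}.$$
Summing gives $\sum_tw_t^{3/2}\le50dB$.

We have both $\zeta P_t\preceq\zeta I$ and $\zeta P_t\preceq M_t^{-1}$. Hence
$$\sum_t\zeta\|g_t\|_{P_t}^2\le\sum_t\min\{\zeta,w_t^2\}\le\zeta^{1/4}\sum_tw_t^{3/2}\le\frac1d .\tag{15}$$
With (14), this bounds $\sum_t\|g_t^c\|^2$.

Inequality (11) uses only the definition of $K_t$, and it gives $|e_t|\le4\|g_t^f\|_{M_t^{-1}}$. Thus $|e_t|\le4\sqrt\zeta\le1$ and $\sum_te_t^2\le16/d$.

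**The fine learner.** Let $\Phi_t$ be the minimum value in Step 1 of Algorithm 2, so $\Phi_1=0$. For every $z\in K_t$, optimality of $z_t$ gives
$$\sum_{j\le t}\langle g_j^f,z\rangle+Q_t(z)\ge\Phi_t+\|z-z_t\|_{M_t}^2+\langle g_t^f,z\rangle\ge\Phi_t+\langle g_t^f,z_t\rangle-\tfrac14\|g_t^f\|_{M_t^{-1}}^2 .$$
For $t<n$, take $z=z_{t+1}\in K_t$. The left side is then at most $\Phi_{t+1}$, because $Q_t\le Q_{t+1}$. For $t=n$, take $z=u$. Adding these inequalities and using (14) and (15),
$$\sum_{t\le n}e_t\le Q_n(u)+\frac1{4d}\le5 .$$
∎
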